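\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BKS}{\texttt{Bucket-KwikSort}}

\begin{document}

\title{Locally Private Rank Aggregation in Few Rounds:\\ A Threshold at the Three-Quarters Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In locally private rank aggregation, an untrusted curator orders $m$ alternatives from randomized reports about the agents' rankings. The protocol \texttt{LDP-KwikSort} asks only about pairs of alternatives. Its analysis assumes that each pair is ordered correctly by a fraction $(1+\theta)/2$ of the population. We study how many agents are needed under this margin assumption alone, when there are $r$ rounds and a report may depend on the whole ranking. To put most alternatives at their exact positions, the answer is
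\[
m^{1+\frac{1}{cr}+o(1)}/\epsilon^2,\qquad c=\max\Big\{1,\frac{\theta}{1-\theta}\Big\}.
\]
We prove the upper bound for all fixed $r$ and $\theta$, with a polynomial-time protocol in which each agent sends one bit. We prove the lower bound against arbitrary local randomizers, for all $\theta$ when $r=1$ and for all $\theta\notin(1/2,2/3)$ when $r\ge2$. Pairwise queries always have exponent $1+1/r$. They are therefore optimal if and only if the guaranteed majority is at most three quarters. Above this threshold, one round of our protocol does the work of $c$ rounds of pairwise queries.
\end{abstract}

\section{Introduction}

Rank aggregation turns the preferences of many agents into one ranking of $m$ alternatives. It is a basic task in voting and crowdsourcing, and the preferences involved are often sensitive. Under \emph{local differential privacy} (LDP), each agent randomizes its report before the curator sees it. A single report then says very little, so the main cost of a protocol is the number of agents. The second cost is the number of rounds, since every round means recruiting agents and waiting for them.

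Yan, Li and Liu~\cite{YLL} introduced this problem together with the protocol \texttt{LDP-KwikSort}. Their main design decision was to ask each agent about random \emph{pairs} of alternatives, and not to randomize the ranking as a whole. Their utility proof uses one property of the population: each pair is ordered as in a ground truth ranking with probability $p=(1+\theta)/2$. For a privacy budget $\epsilon\le1$, their bound recovers that ranking in one round from $O(m^2\log m/(\theta^2\epsilon^2))$ agents. With $r$ rounds, parallel sorting lowers the exponent of $m$ to $1+1/r$.

It has remained open whether asking about pairs is the right design. An agent knows all $\binom m2$ of its comparisons, and one private bit can depend on all of them. Lower bounds for comparison sorting say nothing about such reports. On the other hand, the margin $\theta$ constrains only pairwise frequencies, so it is not clear that any other statistic can help.

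We answer this question for every fixed margin and every fixed number of rounds. Write $c=\max\{1,\theta/(1-\theta)\}$.
\begin{enumerate}
\item We give a protocol, \BKS, that puts all but $o(m)$ alternatives at their exact positions using $r$ rounds and $m^{1+1/(cr)+o(1)}/\epsilon^2$ agents. For every $p>3/4$ this beats all pairwise protocols by a power of $m$. For example, when $p=0.9$ the one-round exponent falls from $2$ to $5/4$. The analysis rests on a structural fact: a majority above three quarters forces most neighbors in the true ranking to be close together in many agents' own rankings.

\item We prove lower bounds for $r$-round protocols with arbitrary local randomizers. They match the exponent $1+1/(cr)$ whenever $r=1$, $p\le3/4$ or $p\ge5/6$. In particular, for $p\le3/4$ access to whole rankings does not improve the exponent for any $r$. For every fixed $p<1$, a near-linear number of agents takes $\Theta(\log m/\log\log m)$ rounds.

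\item For recovery of the entire ranking without error, we show that the same threshold $p=3/4$ holds for every $r\ge2$. In one round, $\Omega(m^2/\epsilon^2)$ agents are needed for every fixed $p<1$. For that task, \texttt{LDP-KwikSort} is optimal up to a factor $O(\log m)$.
\end{enumerate}

Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:protocol} states the main theorem and presents the protocol, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section introduces the population model and the class of protocols. Table~\ref{tab:notation} collects the main notation.

\begin{table}[h]
\centering\small
\caption{Notations}\label{tab:notation}
\begin{tabular}{l|l}
\hline
$A$, $m$ & set of alternatives and its size\\
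$\mathcal L(A)$ & set of rankings of $A$\\
$a\prec_L b$ & ranking $L$ puts $a$ before $b$\\
$\mu$ & population, a distribution on $\mathcal L(A)$\\
$L^*$, $\prec_*$ & majority ranking and its order relation\\
$\theta$, $p$ & margin and guaranteed majority, $p=(1+\theta)/2$\\
$c(\theta)$ & $\max\{1,\theta/(1-\theta)\}$\\
$n$, $r$, $\epsilon$ & number of agents, number of rounds, privacy budget\\
\hline
\end{tabular}
\end{table}

\subsection{Rank Aggregation}

The agents hold independent rankings $L_1,\dots,L_n$ drawn from an unknown population $\mu$.

\begin{definition}[Margin]
A population $\mu$ has margin $\theta\in(0,1)$ if there is a ranking $L^*$ such that
\[
\Pr_{L\sim\mu}[a\prec_L b]\ge p=\frac{1+\theta}{2}\qquad\text{whenever } a\prec_* b .
\]
We call $L^*$ the majority ranking.
\end{definition}

Our $\theta$ is the quantity called $\theta^*$ in~\cite{YLL}. The condition is also the low-noise condition, with transitive majorities, of Korba, Cl\'emen\c{c}on and Sibony~\cite{KCS}. Since $L^*$ agrees with the majority on every pair, it is the unique Kemeny optimal ranking of $\mu$. It is also what \texttt{KwikSort}~\cite{ACN} returns when given the true majorities. That algorithm picks a random pivot, splits the other alternatives by their majority comparison with the pivot, and recurses. Restricting all rankings to a subset of $A$ preserves the margin.

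\subsection{Local Differential Privacy}

Throughout, $0<\epsilon\le1$.

\begin{definition}[$r$-round $\epsilon$-LDP protocol~\cite{KLNRS,DJW}]\label{def:ldp}
An $\epsilon$-randomizer is a randomized map $R$ on $\mathcal L(A)$ such that $\Pr[R(L)\in O]\le e^\epsilon\Pr[R(L')\in O]$ for all rankings $L,L'$ and all events $O$. In each of $r$ rounds, the curator selects agents that have not yet reported and assigns an $\epsilon$-randomizer to each. These choices may depend on its coins and on the reports of earlier rounds. Each selected agent $i$ applies its randomizer to $L_i$ and reports the result. After the last round the curator outputs a ranking.
\end{definition}

Agents that report in several rounds are treated in Section~\ref{sec:discussion}. The basic randomizer is \emph{randomized response} (RR)~\cite{Warner}, which flips a bit with probability $1/(e^\epsilon+1)$.

In a \emph{pairwise protocol}, every answer is a randomized function of one comparison named by the curator. Here we allow an agent to give any number of answers, in any rounds, provided that their privacy parameters sum to at most $\epsilon$. \texttt{LDP-KwikSort} is a one-round pairwise protocol.

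\section{Related Work}\label{sec:related}

Under the central model of differential privacy, rank aggregation was first studied by Shang et al.~\cite{SWCK} and Hay et al.~\cite{HEM}.

Under the local model, Alabi et al.~\cite{AGKM} gave two worst-case guarantees for the Kemeny score. One has ratio $1+\xi$ and additive error $O_\xi(m^3/(\epsilon\sqrt n))$. The other runs \texttt{KwikSort} interactively and has ratio $5+\xi$ and additive error $\widetilde O_\xi(m^{2.5}/(\epsilon\sqrt n))$. Hillebrand et al.~\cite{HMSV25} obtained the latter error with ratio $2$ in one round. These results bound the score and do not identify the positions of the alternatives. Xu et al.~\cite{XSC} proved minimax rates for privatized pairwise comparisons in parametric models.

The closest lower bound is due to Hillebrand et al.~\cite{HMSV26}. They show that finding a Condorcet \emph{winner} in one round, with inverse-polynomial failure probability, requires a margin of $\widetilde\Omega(\min\{n,m\sqrt n/\epsilon\})$ votes, and that interaction helps. Our Theorem~\ref{thm:exact1} is a version of this quadratic barrier for constant failure probability and nearly unanimous transitive majorities. To our knowledge, no earlier work gives a trade-off between rounds and agents for rank aggregation with arbitrary randomizers, or an exponent that depends on the margin.

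Without privacy, the exponent $1+1/r$ for sorting in $r$ rounds of comparisons is classical~\cite{HH,AA}, as is the use of many random pivots per round~\cite{Reischuk}. The role of interaction in LDP is studied in~\cite{KLNRS,JMNR}. Gopi et al.~\cite{GKKNWZ} give few-round LDP protocols for hypothesis selection; their round lower bound is for a comparison model.

We use several known ideas. Our one-bit report is a variant of standard LDP estimators~\cite{DJW,BS}. Lemma~\ref{lem:hilbert} is a discrete analogue of Zygmund's theorem on the exponential integrability of conjugate functions~\cite{Zygmund}. The lower bounds combine $\chi^2$ estimates for local randomizers~\cite{DJW,ACT} with a hybrid argument in the spirit of~\cite{BBBV}.

\section{Locally Private Majority Ranking}\label{sec:protocol}

In this section we formalize the problem, state the main theorem and describe the protocol.

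\subsection{Problem Formalization}

The curator knows $m$, $\theta$ and $\epsilon$. A protocol achieves \emph{almost exact recovery} if, for every population with margin $\theta$, with probability at least $0.9$ its output puts at least $0.9m$ alternatives at their positions in $L^*$. It achieves \emph{exact recovery} if, for every such population, it outputs $L^*$ with probability at least $0.9$. Let $N_r(m,\theta,\epsilon)\le N_r^{\rm ex}(m,\theta,\epsilon)$ be the least numbers of agents with which an $r$-round $\epsilon$-LDP protocol achieves these two goals.

\begin{theorem}\label{thm:main}
Fix $r\ge1$ and $\theta\in(0,1)$, and let $c=c(\theta)$. If $r=1$, or $\theta\le1/2$, or $\theta\ge2/3$, then
\[
N_r(m,\theta,\epsilon)=m^{1+\frac1{cr}+o(1)}/\epsilon^2
\]
as $m\to\infty$, uniformly in $\epsilon\in(0,1]$. In the remaining case,
\[
m^{1+\frac1{(1+c/2)r}-o(1)}/\epsilon^2\le N_r(m,\theta,\epsilon)\le m^{1+\frac1{cr}+o(1)}/\epsilon^2 .
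\]
\end{theorem}

\subsection{Protocol Overview}

\BKS{} maintains an ordered partition of $A$ into \emph{blocks}, starting from the single block $A$. In each round it refines all blocks of size at least two in parallel, using fresh agents for each block. After the last round it concatenates the blocks, each in an arbitrary internal order.

Consider a block $V$ of size $v$ and an integer $k\ge1$. With about $vk$ agents, a pairwise protocol can compare every alternative with $k$ pivots. We use many more pivots, but each agent compares an alternative only with about $k$ pivots that are \emph{near it in the agent's own ranking}. The curator thus sees only part of the support for $a$ over $b$. If even this part exceeds $1-p$, it cannot come from a minority, and so $a\prec_*b$.

The protocol has a parameter $\lambda\in(0,\theta)$, and we put $\delta=(\theta-\lambda)/2$. To refine $V$, the curator draws a uniformly random \emph{priority order} of $V$. Let $P_K$ consist of its first $\min\{kK,v\}$ alternatives. The \emph{resolutions} are $K=1,2,4,\dots$, up to the first power of two with $kK\ge v$. Each resolution gets its own group of
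\[
n_0=\big\lceil C_0\,vk\ln m/(\delta^2\epsilon^2)\big\rceil
\]
agents, where $C_0$ is a sufficiently large absolute constant.

\subsection{Local Perturbation}

An agent at resolution $K$ restricts its ranking $L$ to $V$. It cuts this list after the $k$-th, $2k$-th, \dots, $(K-1)k$-th member of $P_K$ in the list, as far as these exist. This gives at most $K$ \emph{buckets}, each with at most $k$ members of $P_K$. Define
\[
D_K(L)=\{(a,b): a\prec_L b,\ a\text{ and }b\text{ share a bucket},\ \{a,b\}\cap P_K\ne\emptyset\}.
\]
Then $|D_K(L)|\le vk$. Algorithm~\ref{alg:local} compresses this set into one bit.

\begin{algorithm}[h]
\small
\caption{Local Perturbation in \BKS}\label{alg:local}
\begin{algorithmic}[1]
\Require Ranking $L_i$; $V$, $k$, $K$, $P_K$; independent uniform public signs $\sigma_i(a,b)\in\{\pm1\}$ for $(a,b)\in V^2$
\Ensure Report $o_i\in\{\pm1\}$
\State List the signs $\sigma_i(a,b)$ for $(a,b)\in D_K(L_i)$
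\State Pad the list with fresh uniform signs to length $d=2vk+1$
\State Report the majority sign of the list through RR
\end{algorithmic}
\end{algorithm}

\subsection{Post-processing}

The curator estimates $q_K(a,b)=\Pr_{L\sim\mu}[(a,b)\in D_K(L)]$. It then runs \texttt{KwikSort} for as long as the comparisons it needs are certified, as shown in Algorithm~\ref{alg:post}. There $\nu_d=2^{-(d-1)}\binom{d-1}{(d-1)/2}\ge1/\sqrt{2d}$ is the correlation between one of $d$ uniform signs and their majority.

\begin{algorithm}[h]
\small
\caption{Post-processing in \BKS}\label{alg:post}
\begin{algorithmic}[1]
\Require Reports, public signs and priority order for the block $V$
\Ensure Ordered partition of $V$
\For{each resolution $K$ and each ordered pair $(a,b)$ of distinct members of $V$}
\State $\widehat q_K(a,b)\gets\big(n_0\nu_d\tanh(\epsilon/2)\big)^{-1}\sum_i o_i\sigma_i(a,b)$, summed over the agents at resolution $K$
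\State Certify ``$a$ before $b$'' if $\widehat q_K(a,b)>1-p+\delta$
\EndFor
\State \Return \Call{Split}{$V$}
\Function{Split}{$U$}
\State If $U$ is empty, return the empty list
\State Let the pivot $b$ be the first member of $U$ in the priority order
\State If some $a\in U\setminus\{b\}$ does not have exactly one certified order with $b$, return the single block $U$
\State Let $U^-$ and $U^+$ be the members certified before and after $b$
\State \Return the concatenation of \Call{Split}{$U^-$}, $\{b\}$ and \Call{Split}{$U^+$}
\EndFunction
\end{algorithmic}
\end{algorithm}

The \emph{basic variant} uses only the resolution $K=1$. It needs only the ordinary frequencies of the at most $vk$ pairs that meet $P_1$. These can also be estimated by RR on one pair per agent, with $O(n_0)$ agents in total. So the basic variant can be run as a pairwise protocol, and it is then the usual parallel sample sort.

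\section{Theoretical Analysis}\label{sec:analysis}

We now establish the privacy, utility and running time of \BKS.

\subsection{Privacy Guarantee}

\begin{theorem}
\BKS{} is an $r$-round $\epsilon$-LDP protocol, whether or not the population has margin $\theta$.
\end{theorem}
\begin{proof}
Each agent reports once. For every ranking and every value of the public coins, each of its two possible reports has probability between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$.
\end{proof}

\subsection{Utility Guarantee}

\subsubsection{Structure of a Majority above Three Quarters}

Suppose that every ranking of $V$ is divided, by an arbitrary rule, into at most $K$ buckets of consecutive alternatives. Call a pair $a\prec_*b$ \emph{loose} if
\[
\Pr_{L\sim\mu}[a\text{ lies in an earlier bucket than }b]\ge\lambda .
\]
Only loose pairs can escape certification. A \emph{gap} is the place between two consecutive members of $V$ in $L^*$. The following theorem is the source of the exponent in Theorem~\ref{thm:main}. Its bound does not depend on $|V|$.

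\begin{theorem}\label{thm:cuts}
Let $\mu$ have margin $\theta$, let $1/2<\lambda<\theta$, and put $\beta=\lambda/(2\lambda-1)$. There is a set of $O_{\lambda,\theta}(K^\beta)$ gaps such that every loose pair is separated by one of them.
\end{theorem}

For a finite set $E\subset\mathbb Z$ and $i\in E$, write $Y_E(i)=\sum_{j\in E\setminus\{i\}}1/(i-j)$.

\begin{lemma}\label{lem:hilbert}
For $0<\rho<1$ we have $\sum_{i\in E}e^{\rho Y_E(i)}\le C_\rho|E|$, where $C_\rho=e^{2/(1-\rho)^2}$.
\end{lemma}
\begin{proof}
Partial fractions give
\[
\prod_{j\in E}\Big(1+\frac{\rho}{x-j}\Big)=1+\sum_{i\in E}\frac{\rho\,\pi_i}{x-i},
\qquad \pi_i=\prod_{j\in E\setminus\{i\}}\Big(1+\frac\rho{i-j}\Big).
\]
Comparing the coefficients of $1/x$ at infinity shows that $\sum_i\pi_i=|E|$. For $|z|\le\rho$, Taylor's theorem gives $\ln(1+z)\ge z-z^2/(2(1-\rho)^2)$. Since $\sum_{j\ne i}(i-j)^{-2}<4$, we obtain $\pi_i\ge e^{\rho Y_E(i)}/C_\rho$.
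\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
Each loose pair spans an interval of gaps. For a finite family of intervals, the least number of points meeting all of them equals the largest number of disjoint members. Take a largest disjoint family and keep every other member. This gives loose pairs $(a_i,b_i)$ with
\[
a_1\prec_*b_1\prec_*a_2\prec_*b_2\prec_*\dots\prec_*a_M\prec_*b_M ,
\]
and $2M$ gaps suffice. As $\beta>1$, we may assume that $M>K$.

For $L\sim\mu$ define
\[
X_i=\sum_{j<i}\frac{\one[a_j\prec_La_i]}{i-j}-\sum_{j>i}\frac{\one[a_j\prec_Lb_i]}{j-i}.
\]
Let $H_i$ be the $i$-th harmonic number. The margin gives $\E X_i\ge pH_{i-1}-(1-p)H_{M-i}$. Since $\sum_{i=1}^MH_{i-1}=M(H_M-1)$,
\begin{equation}\label{eq:Xlow}
\E\sum_iX_i\ge\theta M(\ln M-1).
\end{equation}

For an upper bound, fix $L$ and put $\rho=\lambda/\theta$. Call $i$ \emph{split} if $a_i$ lies in an earlier bucket than $b_i$, and let $Z$ be the number of split indices. For $t\le K$, let $E_t$ be the set of $j$ such that $a_j$ lies in one of the first $t$ buckets. Suppose that $i$ is split and that $a_i$ lies in bucket $t$. Then $i\in E_t$. Moreover, $a_j\prec_La_i$ implies $j\in E_t$, and $j\in E_t$ implies $a_j\prec_Lb_i$. Hence $X_i\le Y_{E_t}(i)$. Summing Lemma~\ref{lem:hilbert} over $t$ gives
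\[
\sum_{i\text{ split}}e^{\rho X_i}\le C_\rho KM .
\]
For split $i$ we use $\rho X_i\le\ln K+e^{\rho X_i}/K$, which is the inequality $z\le e^z$. For the other $i$ we use $\rho X_i\le H_{i-1}\le1+\ln M$. Together these give
\[
\rho\sum_iX_i\le M(\ln M+1+C_\rho)-Z\ln(M/K).
\]
All $M$ pairs are loose, so $\E Z\ge\lambda M$. Taking expectations and using~\eqref{eq:Xlow},
\[
\lambda(\ln M-1)\le\ln M+1+C_\rho-\lambda\ln(M/K).
\]
Thus $(2\lambda-1)\ln M\le\lambda\ln K+C_\rho+2$.
\end{proof}

\subsubsection{Analysis of \BKS}

We first describe the effect of one refinement.

\begin{lemma}\label{lem:refine}
With probability at least $1-2m^{-7}$, the refinement of a block $V$ has the following properties.
\begin{enumerate}
\item[(i)] Its blocks are intervals of $L^*$ restricted to $V$, listed in the correct order. Each block other than a singleton has size at most $10v\ln m/k$. This also holds for the basic variant.
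\item[(ii)] If $\lambda>1/2$, the blocks other than singletons fall into classes $\mathcal U_K$, indexed by the resolutions $K\ge2$. The class $\mathcal U_K$ has $O_{\lambda,\theta}(K^\beta)$ blocks, each of size at most $20v\ln m/(kK)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the priority order and $L_i$, the mean of $o_i\sigma_i(a,b)$ is $\nu_d\tanh(\epsilon/2)$ if $(a,b)\in D_K(L_i)$, and zero otherwise. So $\widehat q_K$ is unbiased. By Hoeffding's inequality and the choice of $n_0$, each estimate errs by more than $\delta$ with probability at most $m^{-10}$. Also, a fixed interval with more than $10v\ln m/j$ members misses the first $j$ alternatives of the priority order with probability at most $m^{-10}$. There are at most $m^3$ events of each kind. Assume that none occurs.

If $b\prec_*a$, then $q_K(a,b)\le1-p$, so ``$a$ before $b$'' is not certified. Hence all certificates are true, and the blocks are intervals in the correct order. Now suppose that the pair $a\prec_*b$ meets $P_K$ and is not loose at resolution $K$. Then
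\[
q_K(a,b)>p-\lambda=1-p+2\delta ,
\]
so the pair is certified. At resolution $1$ there is one bucket, and no pair is loose.

Let $U$ be an output block with $|U|\ge2$, and let its pivot have position $j+1$ in the priority order. All pairs meeting $P_1$ are certified, so $j\ge k$. Since $U$ misses the first $j$ alternatives, $|U|\le10v\ln m/j$. This proves (i).

Put $U$ in $\mathcal U_K$ when $kK/2\le j<kK$. The size bound in (ii) follows. The pivot of $U$ lies in $P_K$, so $U$ contains a pair that is loose at resolution $K$. Apply Theorem~\ref{thm:cuts} to the buckets of resolution $K$, with the priority order fixed. One of the resulting gaps lies inside $U$. The blocks are disjoint intervals, so $|\mathcal U_K|=O(K^\beta)$.
\end{proof}

For $c\ge1$ define $\gamma_0(c)=0$ and $\gamma_j(c)=\min\{2\gamma_{j-1}(c)+1,\ \gamma_{j-1}(c)+c\}$. In particular $\gamma_1(c)=1$.

\begin{theorem}\label{thm:upper}
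For suitable choices of $k$, each of the following holds with probability $1-o(1)$ on every population with margin $\theta$.
\begin{enumerate}
\item[(a)] For every $\theta$ and $r\le\ln m$, the basic variant with $\lambda=\theta/2$ outputs $L^*$ using $O(r\,m^{1+1/r}\ln^2m/(\theta^2\epsilon^2))$ agents.
\item[(b)] For fixed $r$ and fixed $1/2<\lambda<\theta$, put $c=c(\lambda)$. \BKS{} puts all but $O(m/\ln m)$ alternatives at their positions in $L^*$ using $O(m^{1+1/(cr)}\ln^4m/\epsilon^2)$ agents.
\item[(c)] In the setting of (b), it outputs $L^*$ using $m^{1+1/\gamma_r(c)}(\ln m)^{O(r)}/\epsilon^2$ agents.
\end{enumerate}
\end{theorem}
\begin{proof}
There are at most $rm$ refinements, so we may assume that Lemma~\ref{lem:refine} holds for all of them. The curator stops if it would exceed the stated number of agents.

(a) Take $k=\lceil10m^{1/r}\ln m\rceil$. In each round, every new block is a singleton or is smaller than its parent by a factor of at least $m^{1/r}$. After $r$ rounds all blocks are singletons. Each round uses $O(mk\ln m/(\theta^2\epsilon^2))$ agents.

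(b) Note that $\beta-1=1/(c-1)$. The blocks of $\mathcal U_K$ have total size
\begin{equation}\label{eq:mass}
O(\ln m)\cdot v\cdot\min\{1,\ K^{1/(c-1)}/k\}.
\end{equation}
Take $k=\lceil20m^{1/(cr)}\ln^2m\rceil$ and $K_0=(k/\ln^2m)^{c-1}$. Call the members of classes with $K\le K_0$ \emph{exceptional}. Summing a geometric series, $V$ has $O(v/\ln m)$ exceptional members. Every block in a class with $K>K_0$ has size at most
\[
\frac{20v\ln m}{kK_0}=\frac{20v(\ln m)^{2c-1}}{k^c}\le\frac v{m^{1/r}} .
\]
Over all rounds, $O(rm/\ln m)$ alternatives are ever exceptional. Every other alternative ends in a singleton block, and hence at its correct position. There are $O(\ln m)$ resolutions, so each round uses $O(mk\ln^2m/\epsilon^2)$ agents.

(c) When $j$ rounds remain, refine a block of size $v$ with $k=\lceil v^{1/\gamma_j}\rceil$. This costs $O(v^{1+1/\gamma_j}\ln^2m/\epsilon^2)$ agents. For $j=1$ we have $P_1=V$, so the block is sorted completely. For $j\ge2$, put $\alpha=1/\gamma_{j-1}\le1$. By~\eqref{eq:mass} and the size bound in Lemma~\ref{lem:refine},
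\[
\sum_{U\in\mathcal U_K}|U|^{1+\alpha}\le O(\ln^2m)\,v\,\Phi(K),\qquad
\Phi(K)=\min\Big\{1,\frac{K^{1/(c-1)}}k\Big\}\Big(\frac v{kK}\Big)^\alpha .
\]
The function $\Phi$ is monotone on $[1,k^{c-1}]$ and decreasing afterwards. Its maximum is therefore $\Phi(1)=k^{-1}(v/k)^\alpha$ or $\Phi(k^{c-1})=(v/k^c)^\alpha$. Since $v\le k^{\gamma_j}$, the definition of $\gamma_j$ makes both values at most $k$. Summing over the resolutions,
\[
\sum_{U:\,|U|\ge2}|U|^{1+1/\gamma_{j-1}}\le O(\ln^3m)\,v^{1+1/\gamma_j}.
\]
The claim follows by induction over the rounds.
\end{proof}

We record two facts about the exponent in (c). We have $\gamma_j-\gamma_{j-1}=\min\{\gamma_{j-1}+1,c\}$, and $\gamma_j+1\ge\min\{2^j,c\}$ by induction. Hence
\begin{equation}\label{eq:gamma}
\gamma_r(c)>r\quad\text{for }r\ge2\text{ and }c>1,\qquad\text{and}\qquad\gamma_r(c)\ge c\,(r-\lceil\log_2c\rceil).
\end{equation}
So $\lceil\log_2c\rceil$ extra rounds give exact recovery with the exponent of (b).

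\subsection{Computational Complexity}

Each agent sends one bit. Given access to its public signs, it computes that bit in time $O(m+vk)$. The curator generates at most $m^2$ signs per agent and forms all estimates in time $O(nm^2)$. The calls to \textsc{Split} take time $O(m^2)$ per round.

\section{Lower Bounds}\label{sec:lower}

In this section we construct hard populations and bound what one round can reveal about them. We then treat pairwise protocols and one-round exact recovery, and complete the proof of Theorem~\ref{thm:main}.

The idea is to give each alternative a random string of digits, and to let $L^*$ be the lexicographic order. An agent sorts by only some of the digits. Each digit that it uses is rotated by an amount that depends on \emph{all} earlier digits, including the skipped ones. To read a digit of $b$, the curator must in effect guess the skipped digits of $b$ that it has not yet learned. The margin limits how many digits can be skipped.

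\subsection{Schedules}

Fix integers $\ell\ge h\ge1$ and numbers $g_1,\dots,g_{r+1}\in[0,1/2]$. There are $T=r\ell+1$ \emph{levels}. For $j\le r$, \emph{stage} $j$ consists of the levels $(j-1)\ell+1,\dots,j\ell$.

Draw $J\subseteq\{1,\dots,r+1\}$ by choosing a uniform parity and keeping each $j$ of that parity with probability $2g_j$. Then $\Pr[j\in J]=g_j$, and $J$ has no two consecutive members. Level $T$ is \emph{skipped} if $r+1\in J$. With $h'=\min\{h,\ell-h\}$, the skipped levels of stage $j$ are as follows.
\begin{itemize}
\item If $j\in J$, its first $h$ levels are skipped.
\item If $j+1\in J$, none of its levels is skipped.
\item Otherwise, we skip $h'$ of its last $\ell-h$ levels and $h-h'$ of its first $h$ levels, chosen uniformly.
\end{itemize}
The \emph{schedule} is the law of the set $S$ of levels that are not skipped. Stage $j$ has $h$ skipped levels unless $j+1\in J$. In that case the first $h$ levels of the next stage are skipped, or level $T$ is skipped if $j=r$. Therefore $S$ always has two properties.
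\begin{enumerate}
\item[(P1)] If $1\le j\le r$, $t\in S$ and $t>j\ell$, then at least $h$ levels strictly between $(j-1)\ell$ and $t$ are skipped.
\item[(P2)] Any two consecutive stages contain at least $h$ skipped levels.
\end{enumerate}

The \emph{visibility} of a schedule is $\min_t\Pr[t\in S]$. Each of the first $h$ levels of stage $j$ is skipped with probability $g_j+(1-g_j-g_{j+1})(1-h'/h)$. Each of its other levels is skipped with probability $(1-g_j-g_{j+1})h'/(\ell-h)$, and level $T$ with probability $g_{r+1}$. Substitution gives Table~\ref{tab:schedules}. In row (D), with $e_j=(4h)^{-j}$, these three probabilities are at most $1/2-e_j/h+e_{j+1}$, $5/16$ and $1/2-e_{r+1}$. All are below $1/2$.

\begin{table}[h]
\centering\small
\caption{Schedules used in the lower bounds}\label{tab:schedules}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l|l}
\hline
 & Parameters & Probabilities & Visibility\\
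\hline
(A) & $\ell=h=1$ & $g_j=1/2$ & $1/2$\\
(B) & $\ell\ge2h$ & $g_j=\frac h{\ell+h}$ & $\frac\ell{\ell+h}$\\
(C) & $r=1$, $h<\ell\le2h$ & $g_1=\frac{\ell-h}{\ell+h}$, $g_2=\frac h{\ell+h}$ & $\frac\ell{\ell+h}$\\
(D) & $\ell=h+1$ & $g_j=1/2-(4h)^{-j}$ & more than $1/2$\\
(E) & $\ell/h=1+c(\theta')/2$, rational $\theta'\in(\frac12,\frac23)$ & $g_j=\theta'/2$ & $\theta'$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:lower}
For every $\ell$ and $\zeta>0$ there is $c_0>0$ with the following property. Suppose that $r\le c_0\ln m$ and that some schedule with parameters $r,\ell,h$ has visibility at least $\theta+\zeta$. Then, for all $\tau\in(0,1]$,
\[
N_r(m,\tau\theta,\epsilon)\ge c_0\,\frac{m^{1+h/(\ell r)}}{r\,\tau^2\epsilon^2}.
\]
\end{theorem}

The proof occupies the next two subsections.

\subsection{The Hard Populations}

Put $Q=\lceil6/\zeta\rceil$, $B=\lfloor(m/40)^{1/(\ell r)}\rfloor$ and $k=B^h$. If $c_0$ is small enough, then
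\[
m\ge40,\qquad k\ge2Q^{2\ell},\qquad k\ge2^{-\ell}m^{h/(\ell r)}/40 .
\]
Let $B_t=B$ for $t<T$ and $B_T=4m^3$. An \emph{address} is a string $y$ with digits $y_t\in\{0,\dots,B_t-1\}$ for $t\le T$. Give the alternatives independent uniform addresses $u=(u_a)_{a\in A}$. They are distinct with probability at least $1-1/(8m)$. In that case $L^*$ is their lexicographic order.

Given $u$, a ranking from $\mu_u$ is drawn as follows.
\begin{enumerate}
\item Draw $S$ from the schedule. For every level $t$ and every prefix $y_{<t}$, draw an independent uniform shift $s(y_{<t})\in\mathbb Z_{QB_t}$. The \emph{clean key} of an address $y$ is
\[
\kappa(y)=\big((y_t+s(y_{<t}))\bmod QB_t\big)_{t\in S}.
\]
\item To \emph{mask a key after stage $j$} is to replace its coordinates at levels above $j\ell$ by fresh uniform values. Each alternative $a$ starts with the key $\kappa(u_a)$. Independently, with probability $1/Q$, it draws $j$ uniformly from $\{0,\dots,r-1\}$ and masks its key after stage $j$.
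\item Sort the keys lexicographically, breaking ties uniformly at random.
\end{enumerate}

\begin{lemma}\label{lem:margin}
If the addresses are distinct, then $\mu_u$ has margin $\theta$.
\end{lemma}
\begin{proof}
Let $u_a<u_b$ first differ at level $t$. With probability at least $1-2/Q$ neither key is masked, and then the keys agree before level $t$. If $t\in S$, both digits get the same shift. So $a$ comes first unless the rotation wraps around between them, which has probability at most $1/Q$. If $t\notin S$, all later coordinates use different shifts, so $a$ comes first with probability $1/2$. In total, $a$ comes first with probability at least $(1+\theta+\zeta)/2-3/Q\ge(1+\theta)/2$.
\end{proof}

The position of an alternative cannot be predicted without its last digit.

\begin{lemma}\label{lem:guess}
Fix $b$. Consider a guess whose conditional law given $u$ does not depend on the last digit of $u_b$. It equals $|\{a:u_a<u_b\}|$ with probability at most $0.51$.
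\end{lemma}
\begin{proof}
Divide the range of the last digit into four quarters. There are at most $m/40$ prefixes of length $T-1$. So, except with probability $4(1-10/m)^{m-1}<0.01$, each quarter contains the last digit of another alternative with the same prefix as $b$. In that case, the values of the last digit of $u_b$ that make a given guess correct form an interval meeting at most two quarters.
\end{proof}

\subsection{One Round Reveals One Stage}

For $b\in A$ and $1\le j\le r$, define $\mu_u^{b,j}$ like $\mu_u$, except that the key of $b$ is in addition always masked after stage $j$. This law depends on $u_b$ only through its first $j\ell$ digits.

\begin{lemma}\label{lem:weights}
Let $\Lambda=6\ell Q^{4\ell}/k$. For every $f:\mathcal L(A)\to[-1,1]$ and $1\le j\le r$ there are weights $w_{b,j}(f,u)\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] The weight $w_{b,j}(f,u)$ depends on $u_b$ only through its first $(j-1)\ell$ digits.
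\item[(ii)] For every $u$, $\sum_bw_{b,j}(f,u)\le rQ$.
\item[(iii)] Fix the other addresses and the first $(j-1)\ell$ digits of $u_b$. Averaging over the remaining digits of $u_b$,
\[
\E\Big(\E_{\mu_u}f-\E_{\mu_u^{b,j}}f\Big)^2\le\Lambda\,w_{b,j}(f,u).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_b(S,s,x)$ be the mean of $f$ given $S$ and $s$ when the key of $b$ is set to $x$. This function does not depend on $u_b$. Define
\[
w_{b,j}(f,u)=\E_{S,s}\Var_xF_b(S,s,x),
\]
where $x$ is $\kappa(u_b)$ masked after stage $j-1$. Property (i) is immediate.

Given $S$ and $s$, the actual keys $x_b$ of the alternatives are independent. The centered functions $F_b(S,s,x_b)$ are therefore projections of $f$ onto mutually orthogonal subspaces, and their variances sum to at most $1$. The law of $x_b$ is a mixture in which the law of $x$ above has weight $1/(rQ)$. The law of total variance now gives (ii).

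\emph{Reduction of (iii) to a Gram matrix.} By Jensen's inequality we may fix $S$ and the masking decision that $b$ makes in step 2. If $b$ masks after a stage $i\le j$, the two conditional laws coincide. They also coincide if $S$ has no level above $j\ell$. So let $t_0$ be the first level of $S$ above $j\ell$, and suppose that $b$ masks after a stage $i>j$. We write $i=\infty$ when it does not mask.

The coordinates of $\kappa(u_b)$ at levels up to $(j-1)\ell$ are determined by $s$ and the fixed digits, so we drop them from the notation. The remaining coordinates range over
\[
G=\prod_{t\in S,\ t>(j-1)\ell}\mathbb Z_{QB_t}.
\]
We work in $L^2$ of the pair $(s,x)$, with $x$ uniform on $G$ and independent of $s$. Let $\mathsf E_i$ be the orthogonal projection that averages the coordinates of $x$ at levels above $i\ell$, with $\mathsf E_\infty$ the identity. Put $\psi=(\mathsf E_i-\mathsf E_j)F_b$. The operator $\mathsf E_i-\mathsf E_j$ is an orthogonal projection that annihilates functions of $s$ alone. Thus
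\begin{equation}\label{eq:psi}
\mathsf E_j\psi=0,\qquad\|\psi\|^2\le\E_s\Var_xF_b .
\end{equation}

Let $\mathcal Y$ be the set of addresses that extend the fixed digits. For $y\in\mathcal Y$ put $\phi_y(s,x)=|G|\,\one[x=\kappa(y)]$. When $u_b=y$, the conditional difference of the two means is
\[
\langle\psi,\phi_y\rangle=\langle\psi,\phi_y-\mathsf E_j\phi_y\rangle .
\]
Its mean square over $y$ is at most $\|\Gamma\|\,\|\psi\|^2/|\mathcal Y|$, where $\Gamma$ is the Gram matrix of the vectors $\phi_y-\mathsf E_j\phi_y$. By~\eqref{eq:psi}, it suffices to prove $\|\Gamma\|\le\Lambda|\mathcal Y|$.

\emph{The Gram matrix.} Let $t$ be the first level at which $y$ and $y'$ differ, with $t=T+1$ if $y=y'$. Their clean keys agree before level $t$, and disagree at level $t$ if $t\in S$. At each later level $t'\in S$ they use different shifts, so they agree independently with probability $1/(QB_{t'})$. Hence
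\[
\langle\phi_y,\phi_{y'}\rangle=\one[t\notin S]\prod_{t'\in S,\ (j-1)\ell<t'<t}QB_{t'} .
\]
If $t<t_0$, the same computation on the coordinates below $t_0$ gives the same value for $\langle\mathsf E_j\phi_y,\mathsf E_j\phi_{y'}\rangle$. In that case $\Gamma_{y,y'}=0$.

So $\Gamma$ is block diagonal, with one block for each prefix $y_{<t_0}$. Each block is dominated, in the semidefinite order, by the corresponding block of the Gram matrix of the $\phi_y$. The latter has nonnegative entries, so its norm is at most its largest row sum. The entries with $t=t_0$ vanish because $t_0\in S$. The fraction of $y'\in\mathcal Y$ that agree with $y$ before level $t$ is $\prod_{(j-1)\ell<t'<t}B_{t'}^{-1}$. Therefore
\[
\frac{\|\Gamma\|}{|\mathcal Y|}\le\sum_{t=t_0+1}^{T+1}Q^{d_t}B^{-z_t},
\]
where $d_t$ is the number of levels strictly between $(j-1)\ell$ and $t$, and $z_t$ is the number of those that are skipped. By (P1), $z_t\ge h$. By (P2), $z_t\ge h\iota$ for $\iota=\lfloor(d_t-1)/(2\ell)\rfloor$. Each value of $\iota$ occurs for at most $2\ell$ values of $t$, and for these $d_t\le2\ell(\iota+1)$. Using $k\ge2Q^{2\ell}$, we conclude that
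\[
\frac{\|\Gamma\|}{|\mathcal Y|}\le2\ell\sum_{\iota\ge0}Q^{2\ell(\iota+1)}k^{-\max\{1,\iota\}}\le\frac{6\ell Q^{4\ell}}k .\qedhere
\]
\end{proof}

We also need a standard estimate. Let $R$ be an $\epsilon$-randomizer, and let $\nu$ be its output law on some fixed ranking. The density of $R(L)$ with respect to $\nu$ lies in $[e^{-\epsilon},e^\epsilon]$. At an output $z$ it can thus be written as $1+2\epsilon f_z(L)$ with $|f_z|\le1$. Write $R\mu$ for the law of the report when $L\sim\mu$. Bounding KL divergence by $\chi^2$ divergence, and using $4e<11$,
\begin{equation}\label{eq:kl}
{\rm KL}(R\mu'\,\|\,R\mu)\le11\epsilon^2\int(\E_\mu f_z-\E_{\mu'}f_z)^2\,d\nu(z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a population $\mu$, let $\bar\mu$ be the mixture that follows $\mu$ with probability $\tau$ and is uniform otherwise. In the \emph{real} experiment, we draw $u$ and run the protocol on $\bar\mu_u$. By Lemma~\ref{lem:margin}, this population has margin $\tau\theta$ when the addresses are distinct. Say that $b$ is \emph{placed} if exactly $|\{a:u_a<u_b\}|$ alternatives precede it in the output. Almost exact recovery implies
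\begin{equation}\label{eq:success}
\frac1m\sum_b\Pr[b\text{ is placed}]\ge0.81\Big(1-\frac1{8m}\Big)\ge0.8 .
\end{equation}
We bound the left side from above for each fixed value of the curator's coins.

A randomizer used in round $j$ \emph{charges} each alternative $b$ the amount $\int w_{b,j}(f_z,u)\,d\nu(z)$. By Lemma~\ref{lem:weights}(ii), all charges in a run sum to at most $rQn$. Let $W=1/(550\Lambda\tau^2\epsilon^2)$.

Fix $b$. In the \emph{ideal} experiment, we draw $u$ in the same way, but the agents of round $j$ are drawn from $\bar\mu_u^{b,j}$. Stop both experiments just before any round that would take the total charge to $b$ above $W$.

Consider round $j$ of the stopped ideal experiment. Condition on the other addresses, the first $(j-1)\ell$ digits of $u_b$, and all earlier reports. By Lemma~\ref{lem:weights}(i), these determine the randomizers of round $j$, their charges to $b$, and whether the round takes place. The law of the earlier reports depends on $u_b$ only through those digits. So the remaining digits of $u_b$ are still uniform.

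By~\eqref{eq:kl} and Lemma~\ref{lem:weights}(iii), the conditional mean of ${\rm KL}(R\bar\mu_u^{b,j}\|R\bar\mu_u)$ for a randomizer $R$ of round $j$ is at most $11\epsilon^2\tau^2\Lambda$ times its charge to $b$. Apply the chain rule to the joint laws of $u$ and the stopped transcript. It gives
\[
{\rm KL}(\text{ideal}\,\|\,\text{real})\le11\epsilon^2\tau^2\Lambda W=1/50 .
\]
By Pinsker's inequality, the two laws are within total variation distance $0.1$.

The law of the ideal transcript does not depend on the last digit of $u_b$, so Lemma~\ref{lem:guess} applies to it. In the real experiment without stopping, we therefore have
\[
\Pr[b\text{ is placed}]\le0.51+0.1+\Pr[\text{the total charge to }b\text{ exceeds }W].
\]
In any run, at most $rQn/W$ alternatives are charged more than $W$. Averaging over $b$ and over the coins, and comparing with~\eqref{eq:success}, we obtain
\[
n\ge\frac{0.19\,mW}{rQ}=\Omega_{\ell,\zeta}\Big(\frac{mk}{r\tau^2\epsilon^2}\Big).\qedhere
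\]
\end{proof}

\subsection{Pairwise Protocols}

For completeness, we adapt the classical bound for parallel sorting~\cite{HH,AA} to almost exact recovery.

\begin{theorem}\label{thm:pairwise}
For every $\theta$, an $r$-round pairwise protocol needs $\Omega(m^{1+1/r})$ agents for almost exact recovery.
\end{theorem}
\begin{proof}
Let $m\ge40$ and use the addresses above with $\ell=1$. Let every agent hold their lexicographic order, with ties broken by index. The two possible laws of an answer with privacy parameter $\epsilon'$ are within total variation distance $\epsilon'$. The answer can therefore be simulated while reading the comparison with probability at most $\epsilon'$. This gives an $r$-round algorithm with at most $n$ comparisons in expectation.

Fix $b$ and put $W=B/10$. In the ideal run, answer each comparison involving $b$ in round $j$ from the first $j$ digits alone, with ties broken by index. Stop both runs before a round that would take the number of comparisons involving $b$ above $W$. In the ideal run, digit $j$ of $u_b$ is independent of the other addresses and the queries of round $j$. So each such comparison is a tie with probability at most $1/B$, and the two stopped runs differ with probability at most $0.1$. Lemma~\ref{lem:guess} and~\eqref{eq:success} now give $0.8\le0.61+2n/(mW)$.
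\end{proof}

\subsection{Exact Recovery in One Round}

\begin{theorem}\label{thm:exact1}
For every $\theta\in(0,1)$, $N_1^{\rm ex}(m,\theta,\epsilon)=\Omega((1-\theta)^3m^2/\epsilon^2)$.
\end{theorem}
\begin{proof}
Let $\eta=(1-\theta)/2$. In a reference experiment, each alternative joins a set $Z$ independently with probability $\eta$ and gets an independent uniform score $x_a\in[0,1)$. The ranking lists $Z$ by increasing score, followed by the other alternatives by index.

Let $\mu_{ab}$ be this experiment conditioned on $a,b\in Z$ and on $(x_b-x_a)\bmod1\in[0,\eta]$. Let $L^*$ list $a$, then $b$, then the others by index. The pair $(a,b)$ is reversed with probability $\eta/2$. Any other pair is reversed only if its later member joins $Z$. So $\mu_{ab}$ has margin $\theta$.

Let $\psi_{ab}$ be the difference between the densities of $\mu_{ab}$ and $\mu_{ba}$ with respect to the reference experiment. Then $\|\psi_{ab}\|^2=2\eta^{-3}$. Integrating $\psi_{ab}$ over $x_a$ or over $x_b$ gives zero, so these functions are orthogonal for different unordered pairs. By Bessel's inequality, $\sum_{\{a,b\}}\langle f,\psi_{ab}\rangle^2\le2\eta^{-3}$ whenever $|f|\le1$.

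Include the curator's coins in the transcript. By~\eqref{eq:kl}, the KL divergence between the transcripts under $\mu_{ab}$ and $\mu_{ba}$ is at most $22\epsilon^2n\eta^{-3}/\binom m2$ on average over the pairs. Exact recovery requires total variation distance at least $0.8$ for every pair. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

We can now assemble the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\theta\le1/2$, the upper bound is Theorem~\ref{thm:upper}(a). For $\theta>1/2$, it is Theorem~\ref{thm:upper}(b) with $\lambda$ arbitrarily close to $\theta$.

For the lower bounds, apply Theorem~\ref{thm:lower} with $\tau=1$ and a schedule from Table~\ref{tab:schedules}. For $\theta<1/2$ use (A). For $\theta=1/2$ use (D) with $h$ arbitrarily large. For $\theta\ge2/3$ use (B), with $\ell/h$ above $c$ and arbitrarily close to it. For $1/2<\theta<2/3$ use (C) in the same way if $r=1$. If $r\ge2$, use (E) with $\theta'$ above $\theta$ and arbitrarily close to it. In each case the visibility exceeds $\theta$.
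\end{proof}

\paragraph{The threshold.}
Fix $r$, $\theta$ and $\epsilon$. By Theorems~\ref{thm:upper}(a) and~\ref{thm:pairwise}, the best exponent of a pairwise protocol is $1+1/r$, for either kind of recovery. By Theorem~\ref{thm:main}, this is optimal for almost exact recovery if and only if $\theta\le1/2$, that is, $p\le3/4$. By Theorem~\ref{thm:upper}(c) and~\eqref{eq:gamma}, the same holds for exact recovery when $r\ge2$.

\paragraph{Small margins.}
Apply Theorem~\ref{thm:lower} to schedule (A), with base margin $0.49$ and $\tau=\theta/0.49$. For fixed $r$ and all $\theta\le0.49$, both $N_r$ and $N_r^{\rm ex}$ then equal $m^{1+1/r}/(\theta^2\epsilon^2)$ up to a factor $O(\ln^2m)$.

\paragraph{Many rounds.}
Fix any $\theta<1$, and use schedule (B) with $h=1$ and $\ell/(\ell+1)>\theta$. Theorem~\ref{thm:lower} shows that a protocol with $m(\ln m)^{O(1)}/\epsilon^2$ agents needs $\Omega(\ln m/\ln\ln m)$ rounds. By Theorem~\ref{thm:upper}(a), this many suffice.

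\paragraph{Agents that report more than once.}
Suppose that an agent may report in several rounds, with privacy parameters summing to at most $\epsilon$, as in the definition of LDP in~\cite{YLL}. Theorem~\ref{thm:lower} still holds up to a factor $O(r\log(rn))$, by a parallel form of the rejection sampling of Joseph et al.~\cite{JMNR}.

Indeed, let $\Psi(L)$ be the likelihood of the agent's earlier reports, and let $R$ be its randomizer for the current round. Replace the agent by $O(\log(rn))$ fresh agents. Each reports $R(L)$ with probability $\Psi(L)/(2\max\Psi)\in[e^{-\epsilon}/2,1/2]$, and reports $\bot$ otherwise. This is an $\epsilon$-randomizer, by composition and because $2-e^{-\epsilon}\le e^\epsilon$. The first report other than $\bot$ has the required conditional law. The whole simulation fails with probability below $0.001$, which leaves the bound $0.8$ in~\eqref{eq:success} intact.

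\section{Conclusion}\label{sec:conclusion}

We have determined when pairwise queries are the right design for recovering a majority ranking under local differential privacy. Up to a majority of three quarters, they attain the optimal exponent for every fixed number of rounds. Above it, agents reveal more by reporting on the alternatives that are close together in their own rankings. \BKS{} exploits this, and its exponent $1+1/(cr)$ for almost exact recovery is optimal when $r=1$, $p\le3/4$ or $p\ge5/6$.

Two exponents remain undetermined, both for $r\ge2$. For almost exact recovery with $3/4<p<5/6$, we place the speed-up over pairwise queries only between $c$ and $1+c/2$. For exact recovery with $p>3/4$, our upper bound uses up to $\lceil\log_2c\rceil$ more rounds than the one for almost exact recovery, and we do not know how many of them are necessary. Our analysis is asymptotic in $m$, and we have not evaluated the protocol on data.

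\end{document}
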